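# A Gale–Nikaido Theorem for Second-Order Cone Complementarity Problems with Definable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noninterior continuation methods need the Jacobians of a smoothed system to be nonsingular. For the nonnegative orthant, Kanzow asked whether this local requirement forces the global $P_0$-function property. We prove that it does on every product of second-order cones, provided that $F$ is continuously differentiable on the whole space and definable in an o-minimal structure (for example, polynomial or semialgebraic). More precisely, if $F'(x)+P(w)$ is nonsingular for all $x$ and all scaling matrices $P(w)$ of the cone, then every map $F+P(w)$ is a global diffeomorphism. No monotonicity, growth or uniformity assumption is made. For such $F$, the continuation method converges as soon as the solution set has a bounded component. Unlike in the classical Gale–Nikaido theorem, the whole space cannot be replaced by an order interval.

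**Key words.** second-order cone complementarity problems, global univalence, continuation methods, $P_0$-functions, o-minimal structures.

**AMS (MOS) subject classifications.** 90C33, 26B10, 65H10.

**Abbreviated title.** Global Univalence on Second-Order Cones.

## 1 Introduction

We study the complementarity problem for a function $F:\Re^n\to\Re^n$ over a product $K$ of second-order cones. It includes the usual nonlinear complementarity problem and arises in conic optimization and frictional contact.

Kanzow [11] solves the problem on the orthant by following the zeros of a smoothed system $F_{\varphi_\mu}(z)=0$ as $\mu\to0$. He shows that all Jacobians of this system are nonsingular if $F$ is a $P_0$-function, and he asks whether this property is necessary. On the orthant the answer is short. Nonsingularity means that every $F'(x)$ is a $P_0$-matrix (cf. Lemma 2.4), and the univalence theory of Gale and Nikaido [8] and Moré and Rheinboldt [16] then gives the global property. Thus the mere existence of all Newton directions makes the central path unique.

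To our knowledge, this passage from local to global has not been available for nonpolyhedral cones. Existing convergence theories assume monotonicity [2, 7], Cartesian $P$-properties [1] or uniform nonsingularity [3, 4]; see also [23]. On a single second-order cone, the Cartesian $P_0$-property is just monotonicity. Unique solvability has been studied for linear problems [10, 24] and locally for nonlinear ones [13, 18]. The general global inversion theorems need properness, bounds on the inverse Jacobians [17], or conditions on the boundary of a compact domain [14].

We prove the missing theorem for all products of second-order cones and all continuously differentiable definable functions on $\Re^n$. If the smoothed Jacobians are nonsingular, then $F+P(w)$ is bijective for every scaling matrix $P(w)$ of $K$ (Theorem 3.8). Injectivity answers Kanzow's question for these cones and functions. Surjectivity is a nonmonotone analogue of Minty's theorem [15]. It also follows that such a function is injective if each of its Jacobians defines a globally uniquely solvable linear complementarity problem. On the orthant, this is the Gale–Nikaido hypothesis.

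Definability alone does not make results of this kind true. Polynomial local diffeomorphisms need not be injective [19], even if their Jacobians have no eigenvalue in $(-\infty,0]$, see [22]. The classical argument on boxes is not available either, since our theorem is false on order intervals. Instead we rule out escape to infinity by an inequality between two different tangent vectors of the graph of $F$ (Lemma 3.2).

Section 2 collects definitions and tools. Section 3 proves the univalence theorem, and Section 4 applies it to the continuation method. Section 5 contains examples and states what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity, and $F+M$ for the map $x\mapsto F(x)+Mx$. A continuous map $G$ is *proper* if $\|G(x)\|\to\infty$ as $\|x\|\to\infty$.

## 2 Background Material

For a single second-order cone, write $x=(x_0,\bar x)\in\Re\times\Re^{n-1}$ and put

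$$K=\{x\mid x_0\ge\|\bar x\|\},\quad e=(1,0),\quad J=\mathrm{diag}(1,-I),\quad \delta(x)=x^TJx,$$

$$x\circ y=(x^Ty,\;x_0\bar y+y_0\bar x),\qquad P(w)=2ww^T-\delta(w)J.$$

The *spectral values* of $x$ are $\xi_{1,2}=x_0\pm\|\bar x\|$, and $\delta(x)=\xi_1\xi_2$. For $n\ge2$ we have $x=\xi_1c_1+\xi_2c_2$, where $c_{1,2}=\frac12(1,\pm\omega)$ for a unit vector $\omega$. Powers of $x$ are defined through the spectral values. One has $\delta(P(w)x)=\delta(w)^2\delta(x)$. For $n=1$, the cone is a half-line and $P(w)=w^2$.

In general $K=K_1\times\dots\times K_r$ with second-order cones $K_j\subseteq\Re^{n_j}$. We then write $x=(x^1,\dots,x^r)$ and understand $e$, $\circ$ and $P$ blockwise. The cone $K$ is self-dual. For $u,v\in\mathrm{int}K$, the matrix $P(u)$ is symmetric positive definite and maps $K$ onto $K$. Moreover,

$$P(u)^t=P(u^t),\qquad P(P(u)v)=P(u)P(v)P(u),\qquad (P(u)v)^{-1}=P(u)^{-1}v^{-1},$$

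and the derivative of $u\mapsto u^{-1}$ is $-P(u)^{-1}$. See [6] for these facts.

**Definition 2.1** *Problem SOCCP(F) is to find $z=(x,y)$ with $x,y\in K$, $x^Ty=0$ and $y=F(x)$. For $\mu\ge0$, let*

$$\varphi_\mu(x,y)=x+y-\big((x-y)^2+4\mu e\big)^{1/2},\qquad F_{\varphi_\mu}(z)=\big(F(x)-y,\ \varphi_\mu(x,y)\big).$$

The zeros of $F_{\varphi_\mu}$ are the pairs with $x,y\in K$, $x\circ y=\mu e$ and $y=F(x)$, see [7]. For $\mu=0$ they are the solutions of SOCCP($F$).

**Definition 2.2**

*(a) A pair $(x,y)$ is* opposite *if $y=-P(w)x$ for some $w\in\mathrm{int}K$.*

*(b) A matrix $M$ is* admissible *if $M+P(w)$ is nonsingular for all $w\in\mathrm{int}K$, i.e., if $(x,Mx)$ is opposite only for $x=0$.*

*(c) $F$ is a $P_0$-*function *if, whenever $x\ne a$, there is a block $j$ such that $x^j\neq a^j$ and $(x^j-a^j,\,F^j(x)-F^j(a))$ is not opposite for $K_j$.*

On the orthant, (b) and (c) are the usual $P_0$-matrices and $P_0$-functions. Admissibility is preserved by transposition and by multiplication with positive scalars.

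**Lemma 2.3** *Let $r=1$. The pair $(x,y)$ is opposite in each of the following cases:*

*(a) $x,-y\in\mathrm{int}K$, or $-x,y\in\mathrm{int}K$.*

*(b) $\delta(x)<0$, $\delta(y)<0$ and $x^Ty<-\sqrt{\delta(x)\delta(y)}$.*

*(c) $\delta(x)<0$ and $y=sJx$ for some $s>0$.*

**Proof.** In cases (a) and (b), let $s=\sqrt{\delta(y)/\delta(x)}$ and $v=y-sJx$. Then

$$\delta(v)=2s\big(s\delta(x)-x^Ty\big)=-2s\,v^Tx>0.$$

One of the vectors $w=\pm\sqrt{s/\delta(v)}\,v$ lies in $\mathrm{int}K$, and $P(w)x=-v-sJx=-y$. In case (c), we have $x\notin\pm K$. Hence there is $w\in\mathrm{int}K$ with $w^Tx=0$ and $\delta(w)=s$, and then $P(w)x=-y$. □

**Lemma 2.4** *Let $F$ be continuously differentiable and $\mu>0$.*

*(a) $F'_{\varphi_\mu}(z)$ is nonsingular for all $z$ if and only if $F'(x)$ is admissible for all $x$.*

*(b) If $F+P(w)$ is injective for all $w\in\mathrm{int}K$, then $F_{\varphi_\mu}$ is injective.*

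**Proof.** The map $u\mapsto u-\mu u^{-1}$ is a diffeomorphism from $\mathrm{int}K$ onto $\Re^n$ with inverse $\zeta\mapsto\frac12(\zeta+(\zeta^2+4\mu e)^{1/2})$. In the coordinates $(x,u)$ given by $x-y=u-\mu u^{-1}$,

$$F_{\varphi_\mu}=\big(F(x)-x+u-\mu u^{-1},\ 2(x-u)\big).$$

Its Jacobian is singular exactly when $F'(x)+P(\sqrt\mu\,u^{-1})$ is singular. This proves (a).

Suppose that $(x,u)$ and $(a,v)$ have the same image. Then $x-a=u-v$ and $F(x)-F(a)=\mu(u^{-1}-v^{-1})$. By Lemma 2.3 (a), applied blockwise, there is $w\in\mathrm{int}K$ with $P(w)u=\mu v^{-1}$. Inverting gives $P(w)v=\mu u^{-1}$. Hence $F(x)-F(a)=-P(w)(x-a)$, so that $x=a$ and $u=v$. □

We fix an o-minimal structure on the real field, and call a set or function *definable* if it belongs to this structure. Semialgebraic functions are always definable, and one may also allow $\exp$ and $\log$. We use the following facts from [5].

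- Definability is preserved by first-order constructions.
- Definable sets have finitely many connected components.
- Definable families of nonempty sets have definable selections.
- A definable function of one variable is piecewise continuously differentiable and monotone.
- A definable function on $(0,\infty)\times T$, with $T$ an open interval, is continuously differentiable on $(\rho_0,\infty)\times T'$ for some $\rho_0$ and some open subinterval $T'$.

**Lemma 2.5**

*(a) Let $f,g$ be definable functions of $\rho$, with $f$ bounded and $|g|\to\infty$ as $\rho\to\infty$. Then $\rho f'\to0$ and $f'/g'\to0$.*

*(b) Let $f$ be definable and continuously differentiable on $(\rho_0,\infty)\times T$, with finite limits $f_\infty(s)=\lim_{\rho\to\infty}f(\rho,s)$. Then $\partial_sf(\rho,s)\to f_\infty'(s)$ for all but finitely many $s\in T$.*

**Proof.** Both expressions in (a) have limits in $[-\infty,\infty]$. A nonzero limit would make $f$ unbounded.

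If (b) fails, it fails on an interval on which $f_\infty$ is continuously differentiable. Subtracting $f_\infty$, we may assume that $f_\infty=0$ there. There are definable functions $c(s)>0$ and $\rho_1(s)$ with $|\partial_sf|\ge c(s)$ for $\rho\ge\rho_1(s)$. On a smaller interval both can be taken constant. By the mean value theorem, this contradicts $f(\rho,s_1)-f(\rho,s_2)\to0$. □

We need two more classical results. By *Hadamard's theorem* [17], a proper continuously differentiable map $\Re^n\to\Re^n$ with nonsingular Jacobians is a diffeomorphism. The *S-lemma* [20] concerns quadratic forms $A,B$, where $B$ takes a negative value. It states that if $B(x)<0$ implies $A(x)\le0$, then $A\le\alpha B$ for some $\alpha\ge0$.

## 3 Global Univalence

Up to and including Lemma 3.6, $K$ is a single second-order cone. We begin with matrices. The admissible matrices do not form a closed set, and we will also need their limits.

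**Lemma 3.1** *Let $M$ be a limit of admissible matrices. Then:*

*(a) $\det(M+P(w))\ge0$ for all $w\in\mathrm{int}K$, and no pair $(x,Mx)$ satisfies (a) or (b) of Lemma 2.3.*

*(b) $c^TMc\ge0$ whenever $\delta(c)=0$.*

*(c) There is $d\in K$ with $d_0=1$ and $Md\in K$.*

**Proof.** All assertions pass to limits, so let $M$ be admissible. The function $\det(I+P(w)M)$ has no zero on $\mathrm{int}K$ and tends to $1$ as $w\to0$, so it is positive. Together with Lemma 2.3, this gives (a). Letting $w\to tc$ with $c\in\partial K$, we get $1+2t^2c^TMc\ge0$ for all $t>0$. This gives (b).

If (c) fails, the compact convex set $\{Md\mid d\in K,\ d_0=1\}$ can be strictly separated from $K$. This yields $v\in K$ with $-M^Tv\in\mathrm{int}K$, and we may perturb $v$ into $\mathrm{int}K$. Then $(v,M^Tv)$ is opposite, although $M^T$ is admissible. □

The next lemma is the main algebraic step. With $M$ we associate the quadratic forms

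$$A(x)=\delta(x),\qquad B(x)=x^TMx,\qquad C(x)=\delta(Mx).$$

**Lemma 3.2** *Let $M$ be a limit of admissible matrices, and suppose that $A,B,C$ are all negative at some point. Then there are $\alpha,\beta>0$ such that*

$$A\le\alpha B,\qquad C\le\beta B,\qquad \alpha\beta\ge1. \tag{1}$$

*In particular,*

$$B(u)B(v)\le A(u)C(v)\quad\text{whenever } B(u)<0 \text{ and } B(v)<0. \tag{2}$$

*If, in addition, $M^T\nu=J\nu$ for some $\nu\neq0$ with $\delta(\nu)=0$, then $\alpha=\beta=1$.*

**Proof.** Let $W=\{B<0\}$ and $W_0=\{A<0,\,B<0,\,C<0\}$. By Lemma 3.1 (a), $B^2\le AC$ on $W_0$. Hence the open set $W_0$ is also closed in $W$. The set $W$ is connected or has two components exchanged by $x\mapsto-x$. Since $W_0=-W_0\neq\emptyset$, we obtain

$$A<0,\quad C<0,\quad B^2\le AC\qquad\text{on } W. \tag{3}$$

The S-lemma gives $\alpha,\beta\ge0$ with $A\le\alpha B$ and $C\le\beta B$. Since $A(e)=1$, we have $\alpha>0$.

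Assume that $\alpha\beta<1$, and let $0\le t_-<1/\alpha<t_+$ be the roots of $\alpha t^2-2t+\beta$. Then

$$\delta\big((M-t_-J)x\big)=C-2t_-B+t_-^2A\le0 ,$$

so the range of $M-t_-J$ misses $\mathrm{int}K$. By separation there is $\ell\in K$ with $\ell_0=1$ and $M^T\ell=t_-J\ell$. From $0\le A(\ell)\le\alpha B(\ell)=\alpha t_-A(\ell)$ we get $A(\ell)=B(\ell)=0$.

The nonnegative form $\alpha B-A$ therefore has zero gradient at $\ell$. This means $\alpha(M+M^T)\ell=2J\ell$, i.e., $M\ell=t_+J\ell$. At the point $e-\rho\ell$ we now find

$$A=1-2\rho,\qquad B=B(e)-(t_++t_-)\rho,\qquad C=C(e)-2t_+t_-\rho .$$

For large $\rho$ this gives $B<0$ and $B^2-AC=(t_+-t_-)^2\rho^2+O(\rho)>0$, contrary to (3). This proves (1), and (2) follows.

Finally, let $\nu$ be as stated. Then $A(\nu)=B(\nu)=0$, and as above $M\nu=\kappa J\nu$ with $\kappa=2/\alpha-1$. Hence $C(\nu)=0$, and $\beta B-C$ has zero gradient at $\nu$ as well. This gives $\beta/\alpha=\kappa$, i.e., $\alpha+\beta=2$. Together with $\alpha\beta\ge1$, it forces $\alpha=\beta=1$. □

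We turn to nonlinear maps and first restrict the ways in which properness can fail. The descent argument in the following proof is adapted from [8].

**Lemma 3.3** *Let $F$ be continuously differentiable with admissible Jacobians. Let $\{x^k\}$ be a sequence such that $\|x^k\|\to\infty$ and $F(x^k)+x^k$ is bounded. Then its spectral values satisfy $\xi_1^k\to+\infty$ and $\xi_2^k\to-\infty$.*

**Proof.** Integrating Lemma 3.1 (b) along a segment gives

$$(x-a)^T(F(x)-F(a))\ge0\quad\text{whenever }\delta(x-a)=0. \tag{4}$$

If the assertion fails, then one of two cases occurs on a subsequence.

*Case 1: one spectral value, say $\xi_i^k$, is bounded.* Then $a^k=\xi^k_ic^k_i$ is bounded and $\delta(x^k-a^k)=0$. For these points the left side of (4) equals $-\|x^k-a^k\|^2+O(\|x^k-a^k\|)$, a contradiction.

*Case 2: both spectral values tend to $+\infty$, or both tend to $-\infty$.* Replacing $F(x)$ by $-F(-x)$ if necessary, we assume the former. For large $k$ we have $x^k\in K$ and $F(x^k)-F(0)+e\in-\mathrm{int}K$. So, for some $\varepsilon>0$, the closed set

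$$Z=\{x\in K\mid H(x)\in-K\},\qquad H(x)=F(x)-F(0)+e+\varepsilon x_0e,$$

is nonempty. Let $x$ minimize $x_0$ on $Z$. We have $x\ne0$ since $H(0)=e$. If $x\in\partial K$, then (4) gives $x^TH(x)>0$, which is impossible. Thus $x\in\mathrm{int}K$.

Take $d$ from Lemma 3.1 (c) for $M=F'(x)$. Then $H'(x)d\in\mathrm{int}K$, so $x-td\in Z$ for small $t>0$. This contradicts minimality. □

For $n=1$ the lemma says that $F+I$ is proper, so in the next two proofs we may assume $n\ge2$. We also use the following normalization. If $S=P(w)^{-1/2}$, the function $\tilde F(x)=SF(Sx)$ satisfies

$$(\tilde F+P(v))(x)=S\big(F+P(S^{-1}v)\big)(Sx).$$

So $\tilde F$ inherits our hypotheses, and statements about $F+P(w)$ reduce to the case $P(w)=I$.

The next proof uses definability much as Sard theorems at infinity do [12].

**Proposition 3.4** *Let $F$ be definable and continuously differentiable with admissible Jacobians. Then $F+P(w)$ is injective for every $w\in\mathrm{int}K$.*

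**Proof.** Let $P(w)=I$. It suffices to show that $F+sI$ is proper for all but finitely many $s>0$. Indeed, these maps are then injective by Hadamard's theorem. Two distinct solutions of $F(x)+x=q$ would persist for $s$ near $1$ by the implicit function theorem.

Suppose that the definable set of nonproper values $s$ contains an open interval $T$. Choose definably a minimizer $x(\rho,s)$ of $\|F(x)+sx\|$ on the sphere $\|x\|=\rho$, and put

$$q(\rho,s)=F(x)+sx,\qquad h(\rho,s)=x/\rho,\qquad M=F'(x). \tag{5}$$

After shrinking $T$, the function $x$ is continuously differentiable on $(\rho_0,\infty)\times T$. For fixed $s\in T$, the function $\|q\|$ is eventually monotone and does not tend to infinity, so $q$ is bounded as $\rho\to\infty$. Also $h$ converges to a unit vector $h_\infty(s)$. By Lemma 2.5 (a),

$$v:=\partial_\rho x=h+\rho\,\partial_\rho h\to h_\infty,\qquad Mv=-sv+\partial_\rho q\to-sh_\infty .$$

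We claim that $e^Th_\infty(s)=0$. By Lemma 3.3, the spectral values of $x$ satisfy $\xi_1\to\infty$ and $\xi_2\to-\infty$. Thus, for large $\rho$,

$$v_0+\|\bar v\|\ge\partial_\rho\xi_1>0,\qquad v_0-\|\bar v\|\le\partial_\rho\xi_2<0 .$$

Lemma 2.5 (a) also gives $\|\partial_\rho q\|=o(|\partial_\rho\xi_i|)$ for $i=1,2$. Hence both $v$ and $Mv$ have spectral values of opposite signs, i.e., $A(v)<0$ and $C(v)<0$. By Lemma 3.1 (a), $B(v)\ge-\sqrt{A(v)C(v)}$. In the limit this reads $\|h_\infty\|^2\le-\delta(h_\infty)$, which proves the claim.

By Lemma 2.5 (b), we can fix $s\in T$ with $\partial_sh\to p:=h_\infty'(s)$ and $\partial_sq/\rho\to0$. Note that $e^Tp=0$ and $h_\infty^Tp=0$. Differentiating (5) with respect to $s$ and dividing by $\rho$ gives $M\partial_sh\to-sp-h_\infty$. With $u=v+\partial_sh$ and $\sigma=1+\|p\|^2$, we obtain

$$A(v)\to-1,\qquad B(v)\to-s,\qquad C(v)\to-s^2,$$

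$$A(u)\to-\sigma,\qquad B(u)\to-s\sigma-1 .$$

So Lemma 3.2 applies for large $\rho$, and (2) yields $s^2\sigma+s\le s^2\sigma$ in the limit. This is a contradiction. □

This proof leaves finitely many values of $s$ at which surjectivity is unknown. To treat products of cones we must remove these exceptions. Definability is not needed for this step.

**Proposition 3.5** *Let $F$ be continuously differentiable with admissible Jacobians, and suppose that all maps $F+P(w)$, $w\in\mathrm{int}K$, are injective. Then they are all surjective.*

**Proof.** It suffices to treat $G=F+I$. It is a diffeomorphism onto an open set $U$; let $X$ be its inverse. Put $b(x)=F(x)-Jx$, so that $G(x)=(2x_0+b_0(x),\,\bar b(x))$.

For two points $x\ne a$, let $\Delta$ denote the value at $x$ minus the value at $a$. In this proof, write

$$\mathsf A=\delta(\Delta x),\qquad \mathsf B=\Delta x^T\Delta F,\qquad \mathsf C=\delta(\Delta F),\qquad g=\Delta x^T\Delta b .$$

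Then $\mathsf B=\mathsf A+g$ and $\mathsf C=\mathsf A+2g+\delta(\Delta b)$. Consequently,

$$\delta(\Delta b)=\mathsf A+\mathsf C-2\mathsf B,\qquad \mathsf B^2-\mathsf A\mathsf C=g^2-\mathsf A\,\delta(\Delta b).$$

The pair $(\Delta x,\Delta F)$ is not opposite, so Lemma 2.3 (b) and (c) give

$$\mathsf A,\mathsf C<0\ \Longrightarrow\ \delta(\Delta b)\le0\ \text{ and }\ \Delta b\ne0, \tag{6}$$

$$\mathsf A,\mathsf B,\mathsf C<0\ \Longrightarrow\ g^2\le \mathsf A\,\delta(\Delta b). \tag{7}$$

If $\Delta\bar b=0$, then (6) shows that $\mathsf A\ge0$ or $\mathsf C\ge0$. Since $\Delta\bar F=-\Delta\bar x$ in this case, we get

$$\Delta\bar b=0\ \Longrightarrow\ \|\Delta\bar x\|\le|\Delta x_0|+|\Delta b_0| . \tag{8}$$

*Step 1: $U=\Re\times D$ for an open set $D\subseteq\Re^{n-1}$.* Let $G(x^k)\to(\tau^*,p^*)\in\partial U$. Then $\|x^k\|\to\infty$. For each fixed $a$, Lemma 3.3 shows that (6) applies to $x^k$ and $a$ when $k$ is large. Hence $b_0(x^k)$ is bounded, and any of its accumulation points $\eta^*$ satisfies

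$$|b_0(a)-\eta^*|\le\|\bar b(a)-p^*\|\qquad\text{for all }a\in\Re^n. \tag{9}$$

Suppose that $(\tau^*,p^*)$ is a limit of points of $U$ on the line $\Re\times\{p^*\}$. By (9), $b_0=\eta^*$ at their preimages. These preimages then have bounded first components, and by (8) they are bounded. This is impossible. So every line $\Re\times\{p\}$ which meets $U$ lies in $U$.

Assume now that $D\neq\Re^{n-1}$. Choose an open ball $D_0\subseteq D$ with a boundary point $p^*\notin D$, and let $\eta^*$ be as in (9). Subtracting $(\eta^*,p^*)$ from $F$, we may assume that $p^*=0$ and $|b_0|\le\|\bar b\|$ on $\Re^n$. Since $0\notin D$, every sequence with $\bar b(x^k)\to0$ tends to infinity.

*Step 2: there is $\nu=(1,\omega)$ with $\|\omega\|=1$ and $\nu^Tb\equiv0$.* Let $p^k\in D$ tend to $0$, and let $0<\theta<1$. Along the curve $\tau\mapsto X(\tau,p^k)$, the function $b_0$ is bounded, so $x_0$ runs from $-\infty$ to $+\infty$. By (8), $\|\bar x\|-|x_0|$ is bounded above on this curve. Hence the curve contains a point $x^k$ with $x_0^k=\theta\|\bar x^k\|$.

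On a subsequence, $x^k/\|\bar x^k\|\to h=(\theta,\omega_\theta)$ with $\|\omega_\theta\|=1$. For fixed $a$ we have $\Delta b\to-b(a)$, and each of $\mathsf A,\mathsf B,\mathsf C$ equals $\|\bar x^k\|^2(\theta^2-1+o(1))$. So (7) gives

$$(h^Tb(a))^2\le(1-\theta^2)\,|\delta(b(a))|\qquad\text{for all }a .$$

Letting $\theta\to1$ along a sequence for which $\omega_\theta$ converges, we obtain $\nu$. Differentiation gives $F'(x)^T\nu=J\nu$ for all $x$.

*Step 3: the contradiction.* Put $Y(p)=\bar X(0,p)$ for $p\in D$. We claim that $|u^TY'(p)u|\le2$ for all unit vectors $u\in\Re^{n-1}$. Let $M=F'(X(0,p))$, and let $v$ solve $(M+I)v=(0,u)$. Then $\bar v=Y'(p)u$. By Step 2,

$$d:=(M-J)v=(-\omega^Tu,\ u),\qquad v_0=\tfrac12\omega^Tu,\qquad Mv=(-v_0,\ u-\bar v).$$

The claim is clear if $\|\bar v\|\le2$. Otherwise $A(v)$, $B(v)$ and $C(v)$ are negative, and Lemma 3.2 holds with $\alpha=\beta=1$. Since $B(v)-A(v)=v^Td$ and $B(v)-C(v)=-v^Td-\delta(d)$, we get $0\le v^Td\le-\delta(d)\le1$. As $v^Td=u^T\bar v-\frac12(\omega^Tu)^2$, the claim follows.

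Integration along segments now gives

$$\big|(Y(p)-Y(\tilde p))^T(p-\tilde p)\big|\le2\|p-\tilde p\|^2\qquad(p,\tilde p\in D_0).$$

Let $p\to0$ in $D_0$. Then $\|Y(p)\|\to\infty$, because $X(0,p)$ tends to infinity while its first component is bounded. Any accumulation point of $Y(p)/\|Y(p)\|$ is therefore a unit vector orthogonal to all of $D_0$. This is impossible, so $U=\Re^n$. □

We will pass to products by eliminating one block at a time, in the spirit of Sandberg and Willson [21]. For this, the diagonal blocks of an admissible matrix must be admissible. On the orthant that follows by taking limits. Here we first have to describe the limits which are not admissible.

**Lemma 3.6** *Let $M$ be a limit of admissible matrices. Then $M$ fails to be admissible if and only if, for some $s>0$, the space $Z=\ker(M-sJ)$ contains a vector $h$ with $\delta(h)<0$. For any such $s$, we have $Z=\ker(M-sJ)^T$, and $\dim Z$ is odd and at least $3$.*

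**Proof.** Sufficiency is Lemma 2.3 (c). Conversely, let $Mh=-P(w)h$ with $h\ne0$, and put $s=\delta(w)$. Then

$$B(h)=sA(h)-2(w^Th)^2<0,\qquad C(h)=s^2A(h). \tag{10}$$

Lemma 3.1 (b) excludes $A(h)=0$, and Lemma 3.1 (a) excludes $A(h)>0$. For $A(h)<0$, the latter gives $B(h)\ge sA(h)$. Thus $w^Th=0$ and $Mh=sJh$.

Now let $h\in Z$ with $\delta(h)<0$. Evaluating (1) at $h$ gives $\alpha\le1/s$ and $\beta\le s$, so equality holds in both. Thus $x^T(M-sJ)x\ge0$ for all $x$, which implies $Z=\ker(M-sJ)^T$. Moreover,

$$\delta((M-sJ)x)=C-2sB+s^2A\le0 .$$

So the range $Z^\perp$ misses $\mathrm{int}K$, and $Z$ contains a nonzero vector of $K$. In particular, $\dim Z\ge2$.

Since $M+sI=M-sJ+2see^T$ and $e\notin Z^\perp$, both $M+sI$ and its transpose have kernel $Z\cap e^\perp$. Hence $-s$ is a semisimple eigenvalue of $M$ of multiplicity $\dim Z-1$. This multiplicity is even, because $\det(M+tI)\ge0$ for all $t>0$. □

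From now on, $K=K_1\times\dots\times K_r$ is arbitrary.

**Lemma 3.7** *If $M$ is admissible, then so is every principal submatrix formed by a set of blocks.*

**Proof.** A rotation turns a two-dimensional second-order cone into two half-lines, and its matrices $P(w)$ into the positive diagonal matrices. So we may assume $n_j\ne2$ for all $j$.

We first treat the diagonal block $M_{11}$. For small $v=(v^2,\dots,v^r)\in K_2\times\dots\times K_r$, the equations

$$y=Mx,\qquad x^j=-P(v^j)y^j\quad(j\ge2)$$

determine $y^1=M(v)x^1$. The matrix $M(v)$ is continuous in $v$, and $M(0)=M_{11}$. If $v$ is an interior point, then $M(v)+P(w^1)$ is a Schur complement of $M+P((w^1,v^{-1}))$, so $M(v)$ is admissible. Hence every $M(v)$ is a limit of admissible matrices.

Suppose that $v^j=0$ and $M(v)$ is not admissible. We show that it remains so for every small $v^j\in K_j$. Eliminating the blocks other than $1$ and $j$ gives

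$$M(v)=N_{11}-N_{1j}P(v^j)\big(I+N_{jj}P(v^j)\big)^{-1}N_{j1}, \tag{11}$$

with $N$ independent of $v^j$. Take $s$ and $Z$ from Lemma 3.6 for $N_{11}$.

Let $v^j=c$ be small, with $c\in\partial K_j$ if $n_j\ge3$ and $c>0$ if $n_j=1$. Then $M(v)=N_{11}-\gamma\,ad^T$ with $a=N_{1j}c$, $d=N_{j1}^Tc$ and $\gamma>0$. If neither $a$ nor $d$ lies in $Z^\perp$, then $\ker(M(v)-sJ)=Z\cap d^\perp$. This space has even dimension at least $2$, so it contains a nonzero vector with vanishing first component. That contradicts Lemma 3.6.

Thus every such $c$ satisfies $N_{1j}c\in Z^\perp$ or $N_{j1}^Tc\in Z^\perp$. Since $n_j\ne2$, these vectors $c$ are not covered by two proper subspaces. Hence $N_{1j}^T$ or $N_{j1}$ vanishes on $Z$. By (11), $M(v)-sJ$ then has nullity at least $3$ for all small $v^j$, so $M(v)$ is not admissible.

If $M_{11}$ were not admissible, we could change $v^2,\dots,v^r$ in turn and reach an interior $v$ for which $M(v)$ is not admissible. So $M_{11}$, and likewise every diagonal block, is admissible.

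Finally, consider any set of blocks, say one containing block $1$. For each $w^1\in\mathrm{int}K_1$, add $P(w^1)$ to $M_{11}$ and take the Schur complement of this block. The result is admissible for $K_2\times\dots\times K_r$, and the assertion follows by induction on $r$. □

We can now prove the main result.

**Theorem 3.8** *Let $K$ be a product of second-order cones, and let $F:\Re^n\to\Re^n$ be definable and continuously differentiable. Suppose that, for some $\mu>0$, the Jacobian $F'_{\varphi_\mu}(z)$ is nonsingular for all $z\in\Re^{2n}$. Then:*

*(a) $F+P(w)$ is a diffeomorphism of $\Re^n$ onto $\Re^n$ for every $w\in\mathrm{int}K$.*

*(b) $F$ is a $P_0$-function.*

*(c) $F_{\varphi_\mu}$ is injective for every $\mu>0$.*

**Proof.** By Lemma 2.4 (a), all Jacobians of $F$ are admissible. For (a) it remains to prove bijectivity, and we use induction on $r$. The case $r=1$ is given by Propositions 3.4 and 3.5.

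For $r>1$, split vectors as $x=(x^1,\hat x)$, and fix $w\in\mathrm{int}K$ and $q\in\Re^n$. By Lemma 3.7 and the case $r=1$, the equation

$$F^1(x^1,\hat x)+P(w^1)x^1=q^1$$

has a unique solution $x^1=\psi(\hat x)$ for every $\hat x$. The function $\psi$ is definable and, by the implicit function theorem, continuously differentiable. The same holds for $H(\hat x)=\hat F(\psi(\hat x),\hat x)$.

For every interior $\hat v$, the matrix $H'(\hat x)+P(\hat v)$ is a Schur complement of $F'(x)+P((w^1,\hat v))$. So the Jacobians of $H$ are admissible. By induction, $H(\hat x)+P(\hat w)\hat x=\hat q$ has exactly one solution. This proves (a).

For (b), let $x\neq a$ and freeze the blocks in which they agree. By Lemma 3.7, part (a) applies to the remaining components of $F$ as a function of the remaining blocks. So the pairs $(x^j-a^j,F^j(x)-F^j(a))$ in these blocks cannot all be opposite.

Part (c) follows from (a) and Lemma 2.4 (b). □

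A matrix $M$ has the *GUS-property* if the complementarity problem for $x\mapsto Mx+q$ over $K$ has a unique solution for every $q$. On the orthant this characterizes $P$-matrices. The following corollary therefore has the form of the original Gale–Nikaido theorem.

**Corollary 3.9** *Let $F:\Re^n\to\Re^n$ be definable and continuously differentiable. If every $F'(x)$ has the GUS-property on a fixed product $K$ of second-order cones, then $F$ is injective.*

**Proof.** Let $M$ have the GUS-property, and suppose that $Mx=-P(w)x$. Put $S=P(w)^{1/2}$, and write $Sx=h_+-h_-$ with $h_\pm\in K$ and $h_+^Th_-=0$. The pairs $(S^{-1}h_+,Sh_-)$ and $(S^{-1}h_-,Sh_+)$ solve the same linear problem, so $x=0$. Hence $M$ is admissible.

If $Mx=0$, then $e$ and $e+\varepsilon x$ solve the problem with $q=-Me$ for small $\varepsilon$. So $M$ is nonsingular as well.

By Theorem 3.8, $F+sI$ is injective for all $s>0$. Two distinct solutions of $F(x)=q$ would persist for small $s>0$ by the implicit function theorem. □

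## 4 Continuation Method

We apply Theorem 3.8 to the inexact method of [11].

**Algorithm 4.1**

*(S.0): Fix sequences $\mu_k>0$ and $\varepsilon_k\ge0$ which tend to zero, and set $k=0$.*

*(S.1): Determine any $z^k\in\Re^{2n}$ with $\|F_{\varphi_{\mu_k}}(z^k)\|\le\varepsilon_k$.*

*(S.2): Increase $k$ by one and return to (S.1).*

The uniform $P$-property assumed in [11] can be replaced by nonsingularity of the Newton systems together with a local condition on the solution set. Given Theorem 3.8, the proof follows the weak univalence argument of Gowda and Sznajder [9].

**Theorem 4.2** *Let the assumptions of Theorem 3.8 hold. Suppose that the solution set $\mathcal S$ of SOCCP(F) has a nonempty bounded connected component $\mathcal S_0$, for example an isolated solution. Then:*

*(a) $\mathcal S=\mathcal S_0$. In particular, an isolated solution is the only solution.*

*(b) For all small $\mu>0$, the map $F_{\varphi_\mu}$ has exactly one zero $z(\mu)$, and $z(\mu)$ converges to a solution as $\mu\to0$.*

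*(c) If $\sup_k\mu_k$ is small enough, Algorithm 4.1 is well defined. Every sequence that it generates satisfies $\mathrm{dist}(z^k,\mathcal S)\to0$.*

**Proof.** The set $\mathcal S$ is closed and definable, so it has finitely many components. Hence there is a bounded open set $\Omega\supseteq\mathcal S_0$ whose closure meets $\mathcal S$ only in $\mathcal S_0$. Let $2\sigma>0$ be the minimum of $\|F_{\varphi_0}\|$ on $\partial\Omega$, and let $\mathcal B$ be the open ball of radius $\sigma$ about the origin. Comparing spectral values gives

$$\|F_{\varphi_\mu}(z)-F_{\varphi_0}(z)\|\le2\sqrt{r\mu}\qquad\text{for all }z. \tag{12}$$

Let $0<2\sqrt{r\mu}<\sigma$. Then $\mathcal B$ contains $F_{\varphi_\mu}(\mathcal S)$ and does not meet $F_{\varphi_\mu}(\partial\Omega)$. By Lemma 2.4 (a), $F_{\varphi_\mu}$ is an open map. So $F_{\varphi_\mu}(\Omega)\cap\mathcal B$ is nonempty, open and closed in $\mathcal B$, and therefore equals $\mathcal B$. Theorem 3.8 (c) now gives

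$$F_{\varphi_\mu}^{-1}(\mathcal B)\subseteq\Omega .$$

In particular $\mathcal S\subseteq\Omega$, which proves (a). Also $z(\mu)$ exists, is unique and lies in $\Omega$. Being bounded and definable, it converges, and its limit is a solution by (12). Finally, $z^k\in\Omega$ for large $k$, and by (12) all accumulation points of $\{z^k\}$ lie in $\mathcal S$. □

## 5 Final Remarks

Theorem 3.8 covers nonmonotone functions even on a single cone in $\Re^3$. For example, let $F(x)=x+x_0^3a$ with $a=(1,1,0)$. We have $(I+P(w))^{-1}e=(e+w^2)^{-1}\in K$, and hence

$$\det(F'(x)+P(w))=\det(I+P(w))\,\big(1+3x_0^2\,a^T(e+w^2)^{-1}\big)>0 .$$

But the symmetric part of $F'(x)$ is indefinite when $3x_0^2\ge5$.

The classical theorem holds on every box, i.e., on every order interval of the orthant. The corresponding statement is false for the cone in $\Re^3=\Re\times\mathbb C$. On the upper half-plane, define

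$$\omega(\zeta)=1+\frac i\pi\log\frac{1+\zeta}{1-\zeta},\qquad g'(\zeta)=\frac1{\omega(\zeta)}-1,\qquad F(t,\zeta)=(t,g(\zeta)),$$

where $g$ is any primitive of $g'$. Then $0<\mathrm{Re}\,\omega<1$, so $g'\ne0$. For a Jacobian $M$ of $F$ and a vector $x$,

$$B(x)-A(x)=\frac{\mathrm{Re}\,\omega}{|\omega|^2}\|\bar x\|^2,\qquad B(x)-C(x)=\frac{1-\mathrm{Re}\,\omega}{|\omega|^2}\|\bar x\|^2 .$$

So $B(x)<0$ implies $A(x),C(x)<B(x)$, and hence $B(x)^2<A(x)C(x)$. This is incompatible with the relations (10) for an opposite pair. Thus $M$ is admissible and nonsingular.

On the other hand, $g'(-\bar\zeta)=\overline{g'(\zeta)}$, so the number

$$g(\tfrac12+i\eta)-g(-\tfrac12+i\eta)$$

is real for all $\eta>0$. It is negative for small $\eta$, since $\mathrm{Re}\,\omega=1$ on $(-1,1)$. It is positive for large $\eta$, since $g'(\zeta)=-i\pi\zeta/2+O(1)$. Hence $g$ takes the same value at two points, and these lie inside some closed disc $|\zeta-\zeta_0|\le R$ in the upper half-plane.

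All these properties survive if $g$ is replaced by a Taylor polynomial of high degree at $\zeta_0$. We obtain a polynomial map whose Jacobians are admissible on the order interval $\{|t|+|\zeta-\zeta_0|\le R\}$. Yet $F+sI$ is not injective on this interval for small $s\ge0$.

Three questions are not settled here.

1. We do not know whether Theorem 3.8 holds without definability. In its proof, this assumption is needed only for Proposition 3.4.
2. Our arguments do not cover irreducible symmetric cones of rank at least three, such as cones of semidefinite matrices of order at least three. An analogue of Lemma 3.2 appears to be the main missing step.
3. We have proved that the $P_0$-function property is necessary for nonsingular Jacobians. We do not claim that it is sufficient on nonpolyhedral cones, because limits of admissible matrices need not be admissible.
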